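# An Angle Law for Optimal Control with Communication Delays: Application to Long Vehicle Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the price of hop-by-hop communication delay in LQG control of long vehicle platoons. We consider a linear model with air drag coupling and a time gap policy, positive weights on gaps, velocities and inputs, and a delay of at most one sample per hop. The cost defines a metric on the plane of vehicle index and time, in which the communication cone has an opening angle $\alpha$. For periodic platoons with uniformly nondegenerate, short-range correlated disturbances, the ratio of the optimal distributed cost to the centralized cost tends to $\pi/\alpha$. For an infinite platoon of identical vehicles under nondegenerate, finite-range force disturbances, the optimal shift-invariant response decays with every exponent below $\pi/\alpha$. Any positive delay then gives the optimal formation bounded position variance, whereas centralized LQR lets relative positions fluctuate logarithmically with distance. For unit delays and independent disturbances, the exponent is exact for almost all parameters.

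## I. INTRODUCTION

In a large interconnected system, news of a disturbance takes time to reach the controllers that should respond to it. A platoon of heavy duty vehicles is a typical example. Neighbors are coupled through spacing and air drag, and measurements are relayed one radio link at a time. Feyzmahdavian, Alam and Gattami [1] found the optimal controller for three such vehicles with correlated disturbances. In their example, its cost exceeds the centralized cost by only 0.01%. It is natural to ask what happens to this figure as the platoon grows.

For a fixed number of vehicles, synthesis is well understood. The information pattern is partially nested [2]. Explicit solutions exist for independent disturbances [3], and the general problem reduces to Riccati equations and a finite quadratic program [4]. Infinite chains with finite communication speed were studied in [5], [6], where the closed form in [6] relies on a cone causal outer factor. Exponential decay of centralized controllers, and size-independent bounds on the loss from localizing them, were proved in [7], [8]. These results assume uniform stabilizability, which fails for platoons described by relative distances [9]. For such formations, scaling laws are known for local static and dynamic feedback [10]–[12]. To our knowledge, the limiting ratio between the optimal delayed and centralized costs has not been determined.

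In this work, we find this ratio for the vehicle model and stage cost of [1]. At large scales, the cost of a trajectory is a Dirichlet integral in vehicle index and time. A centralized controller minimizes it over a half-plane, and a delayed controller over a wedge. The comparison therefore comes down to the angle $\alpha$ of the wedge.

The main contribution is to show that $\pi/\alpha$ has two roles. Under nondegenerate, short-range disturbances on both gaps and velocities, it is the limiting cost ratio, with nonlinear controllers allowed. Under force disturbances alone, it controls the decay of the optimal response in an infinite homogeneous platoon. Since $\pi/\alpha>1$, the optimal delayed controller then holds the formation rigid, although positions do not appear in the cost.

We use the description of controllers by closed-loop responses [13], periodic correctors [14], and Agmon's weighted estimates [15]. The exponent $\pi/\alpha$ is classical for elliptic equations in wedges [16] and for random walks in cones [17]. The random walk results do not apply here, because the input penalty produces a difference operator with off-diagonal coefficients of both signs.

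Sec. II gives the model and Sec. III the results, which are derived in Sec. IV. Sec. V evaluates the formula, and Sec. VI concludes.

### Notation

Expectation is denoted by $\mathbf E$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $\ell^2$ inner product and norm. Positive constants $c,C$ and the constants in $O(\cdot)$ may depend on the model, the delays and the bounds in the assumptions, but not on the platoon length $M$. We fix a smooth function $h$ with $h=1$ on $(-\infty,2]$ and $h=0$ on $[3,\infty)$.

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

### A. System Model

Consider $M\ge3$ vehicles. Let $v_i$ be the velocity deviation of vehicle $i$ and $d_i$ the deviation of the gap ahead of it. With time measured in samples, the linearized model of [1] is

$$d_i(k+1)=d_i(k)+v_{i-1}(k)-v_i(k)+w_i^d(k),\qquad 2\le i\le M,\tag{1}$$

$$v_i(k+1)=\Theta_iv_i(k)+\delta_id_i(k)+\gamma_id_{i+1}(k)+b_iu_i(k)+w_i^v(k),\qquad 1\le i\le M.\tag{2}$$

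Here $d_1=d_{M+1}=0$, $b_i>0$, and $\Theta_i,\delta_i,\gamma_i$ are real. With $x_1=v_1$ and $x_i=(d_i,v_i)$, we write this as $x(k+1)=Ax(k)+Bu(k)+w(k)$, $x(0)=0$. The disturbance is zero-mean Gaussian white noise with covariance $W$.

Let $\rho_+,\rho_-\in[0,1]$ be the delays per hop toward the rear and toward the front, and put

$$\rho(n)=\rho_+\max(n,0)+\rho_-\max(-n,0).$$

Vehicle $i$ has the information

$$\mathcal I_i(k)=\{x_j(l):\ k-l\ge\rho(i-j)\}.\tag{3}$$

The pattern of [1] is $M=3$, $\rho_\pm=1$. Centralized control is $\rho=0$.

### B. Cost Function

The stage cost is

$$\ell=\sum_{i=2}^M\Big[Q_i^\tau(d_i-\tau v_i)^2+Q_i^\Delta(v_{i-1}-v_i)^2+Q_i^dd_i^2\Big]+\sum_{i=1}^M\Big[Q_i^vv_i^2+Q_i^uu_i^2\Big],$$

where $\tau\ge0$ is the time gap, $Q_i^\tau,Q_i^\Delta\ge0$ and $Q_i^d,Q_i^v,Q_i^u>0$. All coefficients and weights are periodic in $i$ with a fixed period. The first and last vehicles may have their own fixed values.

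A *steady motion* of the infinite periodic chain has a common velocity $v$, constant periodic gaps $d_i$, and the inputs required by (2) without noise. Let $g(d,v)$ be the least stage cost per vehicle among steady motions with velocity $v$ and mean gap $d$. For identical vehicles,

$$g(d,v)=Q^\tau(d-\tau v)^2+Q^dd^2+Q^vv^2+\frac{Q^u}{b^2}\big((1-\Theta)v-(\delta+\gamma)d\big)^2.$$

In all cases $g$ is a positive definite quadratic form. Denote its matrix by $G$, and write

$$g(d,v)=a\big[(d-sv)^2+m^2v^2\big],\qquad a,m>0,\qquad \kappa=am.\tag{4}$$

### C. Problem Formulation

Let $J_\rho(M)$ be the infimum of

$$J=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbf E\,\ell(x(k),u(k))$$

over all controllers in which $u_i(k)$ is a measurable function of $\mathcal I_i(k)$. We compare $J_\rho(M)$ with $J_0(M)$ under a uniform version of the hypothesis $W\succ0$ of [1].

**Assumption 1.** Uniformly in $M$, we have $W\succeq cI$, and the vehicle blocks of $W$ satisfy
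$$\sup_j\sum_l\|W_{jl}\|\log(2+|j-l|)\le C.$$

This requires disturbances on the gaps. The case where only forces are disturbed is treated in the following setting.

**Assumption 2.** The vehicles are identical and indexed by $\mathbb Z$. We have $w^d=0$ and $\mathbf E\,w_i^vw_j^v=f_{i-j}$, where $f$ has finite support and a strictly positive Fourier transform $\hat f$. The steady-state cost per vehicle is minimized over controllers that obey (3), are linear in the disturbances, and are invariant under shifts in time and vehicle index.

## III. MAIN RESULT

A disturbance becomes known $n$ vehicles away within the cone $\Omega=\{(n,t)\in\mathbb R^2:t\ge\rho(n)\}$. In the coordinates $\xi=mn$, $\eta=t-sn$, every smooth function $F$ satisfies

$$g(-\partial_nF,\partial_tF)=am^2(F_\xi^2+F_\eta^2),\qquad dn\,dt=m^{-1}d\xi\,d\eta.\tag{5}$$

In these coordinates $\Omega$ is a sector of angle

$$\alpha=\pi-\arctan\frac{\rho_+-s}{m}-\arctan\frac{\rho_-+s}{m}.\tag{6}$$

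Thus $\alpha=\pi$ without delay, and $0<\alpha<\pi$ otherwise. Put $\nu=\pi/\alpha$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\sigma_M^2=M^{-1}\operatorname{Var}\big(\sum_iw_i^d\big)$. Then*

$$J_\rho(M)=\frac\kappa\alpha\,\sigma_M^2\,M\log M+O(M),\qquad \frac{J_\rho(M)}{J_0(M)}=\frac\pi\alpha+O\Big(\frac1{\log M}\Big).$$

*An explicit controller that does not depend on $W$ has cost $J_\rho(M)+O(M)$.*

For the second result, consider the optimal response to a unit velocity disturbance on one vehicle. Its remaining energy after $N$ steps is
$$\mathcal T(N)=\sum_{t\ge N}\sum_n\big(d_n(t)^2+v_n(t)^2\big).$$

**Theorem 2.** *Suppose Assumption 2 holds. Then the optimal response exists, is unique, and has the following properties.*

*a) If $\rho=0$, the steady-state variance of the distance between vehicles $n$ places apart is asymptotic to $c_0\log n$, with $c_0>0$.*

*b) If $\rho_++\rho_->0$, then $\mathcal T(N)=O(N^{-2\beta})$ for every $\beta<\pi/\alpha$. Each vehicle's position deviation has finite steady-state variance, so the variance in a) is bounded in $n$.*

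*c) If $\rho_\pm=1$ and the disturbances are independent across vehicles, then $\mathcal T(N)=N^{-2\pi/\alpha+o(1)}$ for Lebesgue-almost every choice of model coefficients, time gap and weights.*

Part b) is consistent with the limitations in [10], [12], since a controller with absolute velocity measurements and memory can reconstruct its own position. The centralized controller could also keep the formation rigid, but it is not optimal for it to do so.

## IV. DERIVATION OF THE ANGLE LAW

Let $(R,\phi)$ be polar coordinates in the $(\xi,\eta)$ plane, with $\phi=0$ on the rear edge of $\Omega$, where $n>0$, and $\phi=\alpha$ on the front edge.

### A. Cost Decomposition

A *field* is a square-summable array $X=(d_i(t),v_i(t))$, $1\le i\le M$, $t\ge0$, with $d_1=0$. Its inputs are defined by (2) without noise. Its total cost is $\langle X,KX\rangle$ for a symmetric operator $K$ with $cI\preceq K\preceq CI$. This operator couples only sites $(i,t)$ whose coordinates differ by at most one.

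Let $q$ be a state coordinate of vehicle $j$. A *response* to $q$ is a field that obeys (1) without noise, starts at the unit vector of $q$, and has $u_i(t)=0$ for $t<\rho(i-j)$. Since $\rho_\pm\le1$, induction on $t$ shows that the field itself also vanishes for $t<\rho(i-j)$. For a family $\mathbf X=(\mathbf X_q)$ of fields, define

$$\mathcal J(\mathbf X)=\sum_{q,q'}W_{qq'}\langle\mathbf X_q,K\mathbf X_{q'}\rangle.$$

**Lemma 1.** *Let $W\succ0$. Then $J_\rho(M)$ is at least the infimum of $\mathcal J$ over families of responses. Every finitely supported family of responses $\mathbf X$ is realized by an admissible controller with $J=\mathcal J(\mathbf X)$.*

*Proof.* See Appendix B. ∎

### B. Controller Construction

We specify responses through positions $y_i(t)$, by

$$d_i(t)=y_{i-1}(t)-y_i(t),\qquad v_i(t)=y_i(t+1)-y_i(t).\tag{7}$$

Equation (1) then holds automatically.

For a disturbance in $v_j$, take $y=\mathbf 1\{i=j,\,t=1\}$ and call the field $Z_j$. Its inputs vanish except at $(j,0)$, $(j,1)$ and $(j\pm1,1)$, so it is a response.

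For a disturbance in $d_j$, we let the displacement be proportional to the polar angle. Put $U=\phi/\alpha$ in $\Omega\setminus\{0\}$ and $U=\mathbf 1\{n<0\}$ outside $\Omega$. Put $H=(-\partial_nU,\partial_tU)^T$ in the interior of $\Omega$ and $H=0$ elsewhere. The function $U$ is continuous across both edges, and $H$ is homogeneous of degree $-1$.

The minimizing steady motion in the definition of $g$ has the form $(d_i,v)^T=T_i(d,v)^T$. The matrices $T_i$ are periodic, with mean $I$ and second row $(0,1)$. Hence there are periodic row vectors $\chi_i$ with $\chi_{i-1}-\chi_i=(1,0)(T_i-I)$. For identical vehicles, $\chi_i=0$. Let $X_j$ be the field of

$$y_i(t)=h(t/M)\,[U+\chi_iH]\big(i-j+\tfrac12,\,t-3\big)+\gamma_{j-1}\mathbf 1\{i=j-1,\,t=2\}.\tag{8}$$

For $t=0,1$ we have $y_i(t)=\mathbf 1\{i<j\}$, which gives the correct initial state.

To check the delay constraint, suppose $t<\rho(i-j)$. The input $u_i(t)$ involves only $y_i(t)$, $y_i(t+1)$, $y_i(t+2)$ and $y_{i\pm1}(t)$. At these points $h=1$ and the argument in (8) lies outside $\Omega$. So $u_i(t)$ equals the input generated by $\mathbf 1\{i<j\}+\gamma_{j-1}\mathbf 1\{i=j-1,t=2\}$. That input vanishes at $(j-1,0)$. It can be nonzero only for $i=j$, for $i=j-1$ and $t\ge1$, or at $(j-2,2)$, and none of these sites has $t<\rho(i-j)$. Thus $X_j$ is a response, and it vanishes for $t\ge3M$.

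To account for the ends of the platoon, put

$$M_j=\min(j,M+1-j),\qquad\lambda_j=1+\log(M/M_j),$$

and note that $\sum_j\lambda_j=O(M)$.

**Lemma 2.** *For $2\le j,l\le M$ the following hold.*

*a) $\langle X_j,KX_j\rangle=(\kappa/\alpha)\log M+O(\lambda_j)$, and the entries of $X_j$ are uniformly bounded.*

*b) $\|X_j-X_l\|^2\le C\log(2+|j-l|)$.*

*c) If a field $\Delta$ obeys (1) without noise and vanishes both at $t=0$ and for $t<\rho(i-j)$, then $|\langle KX_j,\Delta\rangle|\le C\sqrt{\lambda_j}\,\|\Delta\|$.*

*Proof.* See Appendix C. ∎

### C. Finite Platoon Cost

*Proof of Theorem 1.* Let $\mathbf X$ consist of the fields $X_j$ and $Z_j$. It does not depend on $W$. Polarization and Lemma 2a,b give

$$\langle X_j,KX_l\rangle=\frac\kappa\alpha\log M+O\big(\lambda_j+\lambda_l+\log(2+|j-l|)\big).$$

Every product involving some $Z_j$ is $O(1)$. Summing against $W$ and using Assumption 1,

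$$\mathcal J(\mathbf X)=\frac\kappa\alpha\,\sigma_M^2M\log M+O(M).$$

Any other family of responses has the form $\mathbf X+\Delta$. With $Y_q=\sum_{q'}W_{qq'}\mathbf X_{q'}$,

$$\mathcal J(\mathbf X+\Delta)-\mathcal J(\mathbf X)=2\sum_q\langle KY_q,\Delta_q\rangle+\mathcal J(\Delta).$$

Suppose $q$ belongs to vehicle $j\ge2$. The number $c_q=\sum_lW_{q,d_l}$ is bounded, and Lemma 2b and Assumption 1 give $\|Y_q-c_qX_j\|\le C$. By Lemma 2c,

$$|\langle KY_q,\Delta_q\rangle|\le C\sqrt{\lambda_j}\,\|\Delta_q\|.$$

This also holds for $j=1$, because $\|Y_q\|^2\le C\log M\le C\lambda_1$. Since $W\succeq cI$ and $K\succeq cI$, we have $\mathcal J(\Delta)\ge c\sum_q\|\Delta_q\|^2$. Minimizing over each $\|\Delta_q\|$ yields

$$\mathcal J(\mathbf X+\Delta)\ge\mathcal J(\mathbf X)-C\sum_j\lambda_j\ge\mathcal J(\mathbf X)-CM.$$

Lemma 1 now gives the cost formula and the statement about the controller. The ratio follows because $\sigma_M^2\ge c$, and $\alpha=\pi$ when $\rho=0$. ∎

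**Remark 1.** Theorem 1 remains true if we add a Gaussian white force disturbance, independent of $w$, with bounded variances and arbitrary correlation along the platoon. A wind common to all vehicles is an example. Indeed, $\mathcal J$ increases with $W$, while $\mathcal J(\mathbf X)$ increases by only $O(M)$, since $\langle Z_j,KZ_l\rangle=0$ for $|j-l|>2$.

### D. Infinite Platoon Response

We now work under Assumption 2. Let $y(n,t)$ be the position response to a unit velocity disturbance on vehicle $0$. Thus $y=0$ for $t\le0$ and $y(n,1)=\mathbf 1\{n=0\}$. Write $\nabla y=(d,v)$ as in (7), and set

$$o=(0,1),\qquad\Lambda=\{(n,t)\in\mathbb Z^2:t\ge2+\rho(n)\}.$$

The quantity $bu_n(t)$ is $y(n,t+2)$ plus a combination of $y(n,t+1)$, $y(n,t)$ and $y(n\pm1,t)$. For $0\le t<\rho(n)$, none of these five points is in $\Lambda\cup\{o\}$. By induction on $t$, the delay constraint holds exactly when $y$ is supported on $\Lambda\cup\{o\}$.

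The admissible responses of finite cost therefore form the set $\mathbf 1_o+\mathcal H$, where $\mathcal H$ is the Hilbert space of functions $z$ supported on $\Lambda$ with finite norm $\|\nabla z\|$. Proposition 1a in the appendix gives

$$\sum z^2/t^2\le4\|\nabla z\|^2.\tag{9}$$

By (9), smooth cutoffs of $z$ converge to $z$, so finitely supported functions are dense in $\mathcal H$.

By Parseval's identity, the cost per vehicle is a constant plus $\hat f(0)\,\mathcal E(y,y)$, where

$$\mathcal E(y,z)=-\frac12\sum_{p,e\in\mathbb Z^2}\mu_e\,\big(y(p+e)-y(p)\big)\big(z(p+e)-z(p)\big).$$

With $\hat d=\exp(-\mathrm i\theta)-1$ and $\hat v=\exp(\mathrm i\omega)-1$, the $\mu_e$ are the coefficients of the trigonometric polynomial

$$\hat\mu(\theta,\omega)=\frac{\hat f(\theta)}{\hat f(0)}\Big[Q^\tau|\hat d-\tau\hat v|^2+Q^\Delta|\hat d\hat v|^2+Q^d|\hat d|^2+Q^v|\hat v|^2+Q^u|\hat u|^2\Big],$$

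where $b\hat u=(\exp(\mathrm i\omega)-\Theta)\hat v-(\delta+\gamma\exp(\mathrm i\theta))\hat d$. For $\mathbf k=(\theta,\omega)\in[-\pi,\pi]^2$, they satisfy

$$\mu_e=\mu_{-e},\quad\sum_e\mu_e=0,\quad\hat\mu(\mathbf k)\ge c|\mathbf k|^2,\quad-\frac12\sum_e\mu_e(e\cdot\mathbf k)^2=g(-\theta,\omega).\tag{10}$$

In particular, $\mathcal E(z,z)$ is comparable to $\|\nabla z\|^2$. So there is a unique optimal $y$, characterized by $\mathcal E(y,z)=0$ for all finitely supported $z\in\mathcal H$.

The next two lemmas use only (10) and the finite support of $\mu$. Put $R_L(n,t)=R(n,t+L)$.

**Lemma 3.** *If $0<\beta'<\nu$ and $L$ is large enough, then every $z\in\mathcal H$ satisfies*
$$\mathcal E(z,z)\ge am^2\beta'^2\sum z^2/R_L^2.$$

*Proof.* See Appendix D. ∎

**Lemma 4.** *Let $0<\beta<\nu$ and $\Gamma=R_L^\beta$. For large $L$, the form $\mathcal B(z,z')=\mathcal E(\Gamma^{-1}z,\Gamma z')$ is bounded and coercive on $\mathcal H$. The optimal response satisfies*

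$$\sum_p\Big[(1+|p|)^{2\beta}|\nabla y(p)|^2+(1+|p|)^{2\beta-2}y(p)^2\Big]<\infty.\tag{11}$$

*Proof.* Within a bounded distance of $\Lambda$ we have $R_L(p)\ge c(L+|p|)$. An increment of $\Gamma^{\pm1}z$ from $p$ to $p+e$ is at most
$$C\,\Gamma(p)^{\pm1}\big(|z(p+e)-z(p)|+|z(p)|/R_L(p)\big)$$
in absolute value. Together with (9), this proves boundedness.

For finitely supported $z$, expanding each term gives

$$\mathcal E(z,z)-\mathcal B(z,z)=-\frac12\sum_{p,e}\mu_e\frac{(\Gamma(p+e)-\Gamma(p))^2}{\Gamma(p+e)\Gamma(p)}\,z(p)z(p+e).$$

The fraction equals $(e_1\partial_n\log\Gamma+e_2\partial_t\log\Gamma)^2+O(R_L^{-3})$. Replace $z(p+e)$ by $z(p)$, and bound the errors by the Cauchy–Schwarz inequality and (9). By (10) and (5), the right side becomes

$$am^2\beta^2\sum z^2/R_L^2+O(L^{-1})\|\nabla z\|^2.$$

Lemma 3 with $\beta<\beta'<\nu$ gives $\mathcal B(z,z)\ge(1-\beta^2/\beta'^2-C/L)\,\mathcal E(z,z)$, which is coercivity for large $L$.

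By Proposition 1d, some $z\in\mathcal H$ solves

$$\mathcal B(z,z')=-\mathcal E(\mathbf 1_o,\Gamma z')\qquad\text{for all }z'\in\mathcal H.\tag{12}$$

Then $y=\mathbf 1_o+\Gamma^{-1}z$ satisfies the optimality condition. The increment bound and (9) give (11). ∎

*Proof of Theorem 2a,b.* The bound on $\mathcal T$ follows from (11). With positive delay we have $\nu>1$, so we may take $\beta=1$ and obtain $\sum y^2<\infty$. The steady-state variance of a position is at most $(\max\hat f)\sum y^2$. This proves b).

Without delay, the problem separates in $\theta$. Let $\hat y(\theta,t)$ be the spatial Fourier transform of $y$. For $\theta\ne0$ we minimize $\int\hat\mu|Y|^2d\omega$, where $Y=\sum_{t\ge1}\hat y(\theta,t)\exp(-\mathrm i\omega t)$ and $\hat y(\theta,1)=1$.

Factor $\hat\mu=\Xi(\theta)|P(\exp(-\mathrm i\omega))|^2$ as in Proposition 1c. The first coefficient of $PY$ is one, so the minimum is attained when all the others vanish. Hence $|Y|^2=\Xi/\hat\mu$.

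Since $c\omega^2\le\hat\mu\le C$, dominated convergence shows that $\Xi(\theta)$ has a limit $\Xi_0>0$ as $\theta\to0$. Rescaling $\omega$ by $|\theta|$ and using (10),

$$\sum_t|\hat y(\theta,t)|^2\sim\frac{\Xi_0}{2\pi}\int_{\mathbb R}\frac{d\omega}{g(-\theta,\omega)}=\frac{\Xi_0}{2\kappa|\theta|}.$$

The variance of the distance is therefore

$$\frac1{2\pi}\int_{-\pi}^\pi(2-2\cos n\theta)\,\hat f(\theta)\sum_t|\hat y(\theta,t)|^2\,d\theta\sim\frac{\hat f(0)\,\Xi_0}{\pi\kappa}\log n,$$

which proves a). ∎

### E. Sharpness of the Exponent

*Proof of Theorem 2c.* Let $(\mathcal Az)(p)=\sum_e\mu_ez(p+e)$. Define $V(n,t)=(R^\nu\sin\nu\phi)(n,t-1)$ for $t-1\ge|n|$, and $V=0$ elsewhere. On the lattice, $V$ is supported on $\Lambda$.

Inside its cone, $V$ is harmonic in $(\xi,\eta)$. By (5), (10) and Taylor's formula, $\mathcal AV=O(|p|^{\nu-3})$ outside a strip of fixed width around the two edges. In the strip, $\mathcal AV=O((1+|p|)^{\nu-1})$, and $y(p)$ is a sum of boundedly many nearby increments of $y$. Take $\beta\in(\nu-\frac12,\nu)$ in (11). The Cauchy–Schwarz inequality then shows that

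$$\Upsilon=\sum_py(p)\,(\mathcal AV)(p)$$

converges absolutely. We prove that $\Upsilon\ne0$ implies the lower bound, and then that $\Upsilon\ne0$ almost everywhere.

Put $h_N=h(t/N)$. The function $h_NV$ has finite support in $\Lambda$, so optimality gives $\sum y\,\mathcal A(h_NV)=0$. Moreover,

$$\mathcal A(h_NV)-h_N\mathcal AV=V\mathcal Ah_N+\sum_e\mu_e\big(h_N(\cdot+e)-h_N\big)\big(V(\cdot+e)-V\big).$$

For large $N$, this is $O(N^{\nu-2})$ and is supported in $N\le t\le4N$. There, $y$ is supported on $O(N)$ rows of length $O(N)$, so $\sum|y|\le CN\sum|\nabla y|\le CN^2\mathcal T(N)^{1/2}$. It follows that

$$\Big|\sum y\,h_N\mathcal AV\Big|\le CN^\nu\,\mathcal T(N)^{1/2}.$$

The left side tends to $|\Upsilon|$. If $\Upsilon\neq0$, then $\mathcal T(N)\ge cN^{-2\nu}$ for large $N$, and b) gives the matching upper exponent.

Next, $\Upsilon$ is real analytic in $\mu$, among arrays with a fixed finite support that satisfy (10), where the last identity defines $g$. To see this, fix one such array and its weight $\Gamma$. The form $\mathcal B$ is linear in $\mu$, so a Neumann series shows that the solution of (12) is holomorphic for nearby complex arrays.

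Inside the cone, $V(n,t+1)=t^\nu V_0(n/t)$, where $\nu$ is analytic in $\mu$ and $V_0$ is jointly analytic in $\mu$ and $n/t\in[-1,1]$. The boundary values and the differential equation of $V$ persist under analytic continuation. Thus the bounds on $\mathcal AV$ hold locally uniformly, with $\operatorname{Re}\nu$ in place of $\nu$. The series for $\Upsilon$ therefore converges uniformly in a complex neighborhood, which proves analyticity.

Finally, take $\Theta=\delta=\gamma=Q^\tau=Q^\Delta=0$, $Q^d=2$ and $Q^v=Q^u=b=1$. Then $\mathcal A$ is $-2$ times the five-point Laplacian, $\nu=2$, and $V=(t-1)^2-n^2$ in its cone. Hence $\mathcal AV=0$ on $\Lambda$ and $\Upsilon=(\mathcal AV)(o)=-2$.

The array $\mu$ depends analytically on the model parameters. By continuity, $\Upsilon$ is not identically zero on the connected interior of the parameter set. Its zero set therefore has measure zero. ∎

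## V. NUMERICAL RESULTS

We evaluate (6) for identical vehicles with $\Theta=1$, $\delta=\gamma=0$ and $Q^\tau=Q^d=Q^v=1$. Then $s=\tau/2$ and $m^2=(2+\tau^2)/4$, whatever the values of $b$, $Q^u$ and $Q^\Delta$. The limiting cost ratios are as follows.

| Time gap $\tau$ (samples) | 0 | 1 | 2.5 | 10 |
|---|---|---|---|---|
| Delay in both directions, $\rho_\pm=1$ | 2.55 | 2.00 | 1.36 | 1.07 |
| Rearward delay only, $\rho_+=1$ | 1.44 | 1.50 | 1.21 | 1.04 |
| Forward delay only, $\rho_-=1$ | 1.44 | 1.20 | 1.10 | 1.03 |

With a time gap of one sample, the information pattern of [1] exactly doubles the cost in the limit. For the positive time gaps shown, delaying messages toward the rear costs more than delaying messages toward the front.

For $\tau=0$ and $\rho_\pm=1$ we have $\alpha=2\arctan m$, so varying $Q^v$ produces every ratio in $(1,\infty)$. The error bound in Theorem 1 is logarithmic, so these limits should not be read as predictions for short platoons.

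## VI. SUMMARY AND CONCLUSIONS

The large-scale effect of communication delay in this platoon model is described by the angle of the communication cone, measured in the metric of the steady-state cost. Under Assumption 1, the optimal cost is asymptotically multiplied by $\pi/\alpha$, regardless of the disturbance correlations. Under Assumption 2, the same number controls the decay of the optimal response, and any positive delay makes the optimal formation rigid.

Exactness of the decay exponent has been proved only for unit delays, independent disturbances and almost all parameters. Delays above one sample per hop, where vehicles may signal through their motion, remain open.

## APPENDIX

### A. Preliminaries

**Proposition 1.** The following facts are classical.

a) (Hardy) If $z_0=0$, then $\sum_{t\ge1}z_t^2/t^2\le4\sum_{t\ge1}(z_t-z_{t-1})^2$.

b) (Wirtinger) If $F$ is Lipschitz and $F(0)=F(\alpha)=0$, then $\int_0^\alpha F'^2\ge(\pi/\alpha)^2\int_0^\alpha F^2$.

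c) (Fejér–Riesz) A strictly positive trigonometric polynomial in $\omega$ equals $\Xi\,|P(\exp(-\mathrm i\omega))|^2$. Here $\Xi$ is its geometric mean, and $P$ is a polynomial with $P(0)=1$ and no zeros in the closed unit disk.

d) (Lax–Milgram) A bounded coercive bilinear form on a Hilbert space defines an isomorphism of that space onto its dual.

### B. Proof of Lemma 1

Call $(j,l)$ *visible* from $(i,k)$ if $k-l\ge\rho(i-j)$. This relation is transitive, because $\rho$ is subadditive. Also, $(i,k-1)$ and $(i\pm1,k-1)$ are visible from $(i,k)$. By induction, $x_i(k)$ and $u_i(k)$ are functions of those $w_j(l-1)$ for which $(j,l)$ is visible.

Take a controller with $J<\infty$, and project all states and inputs in $L^2$ onto the linear span of the disturbances. This preserves the system equations and does not increase the cost. It also preserves the dependence on visible disturbances only, since a jointly Gaussian variable orthogonal to them is independent of them. We may therefore assume

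$$\begin{bmatrix}x(k)\\u(k)\end{bmatrix}=\sum_{t=0}^{k-1}\Phi(k,t)\,w(k-1-t),$$

where $\Phi^x(k,0)=I$, $\Phi^x(k+1,t+1)=[A\ \ B]\,\Phi(k,t)$, and the $(i,j)$ blocks vanish for $t<\rho(i-j)$.

Set $\Phi_N(t)=N^{-1}\sum_{k=t+1}^N\Phi(k,t)$. The quadratic form $\Phi\mapsto\mathbf E\,\ell(\Phi w)$ is positive definite, and convexity gives

$$\sum_t\mathbf E\,\ell(\Phi_N(t)w)\le\frac1N\sum_{k=1}^N\mathbf E\,\ell(x(k),u(k)).$$

The right side is bounded in $N$. Hence $\Phi(N,t)/N\to0$, and along a subsequence $\Phi_N(t)$ converges for every $t$. Since

$$\Phi_N^x(t+1)=[A\ \ B]\big(\Phi_N(t)-\Phi(N,t)/N\big),$$

the columns of the limit are responses. Fatou's lemma gives $\mathcal J\le J$ for this family.

Conversely, let $\Phi^u(t)$ collect the inputs of a finitely supported family, and apply $u(k)=\sum_{t<k}\Phi^u(t)w(k-1-t)$. This controller has cost $\mathcal J$. It is admissible because

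$$w_j(l-1)=x_j(l)-[Ax(l-1)+Bu(l-1)]_j$$

is a function of $\mathcal I_j(l)$, and $\mathcal I_j(l)\subseteq\mathcal I_i(k)$ whenever $(j,l)$ is visible from $(i,k)$. ∎

### C. Proof of Lemma 2

Write $r=1+|i-j|+t$. Call a site *regular* if $t\le M$ and $(i-j,t)$ is farther than a large fixed constant $C_0$ from $\partial\Omega$. There are $O(r)$ sites with a given value of $r$, and $O(D)$ of them are within distance $D\ge1$ of $\partial\Omega$.

Call a site *good* if it is regular and $r\le M_j/8$. The counts above give

$$\sum_{\text{not good},\ t\le3M+1}r^{-2}=O(\lambda_j),\qquad\sum_{\text{all sites}}r^{-3}=O(1).\tag{13}$$

From (8), $X_j$ and $KX_j$ are $O(1/r)$ everywhere and vanish for $t>3M+1$. At regular sites and their neighbors with $i\ge2$, Taylor's formula and the definition of $\chi_i$ give

$$X_j(i,t)=T_iH(i-j,t)+O(r^{-2}).\tag{14}$$

Apply the interior coefficients of $K$ to the steady field $T_iz$, where $z\in\mathbb R^2$, and call the result $S_iz$. Since $T_iz$ is the minimizing steady motion, $S_iz$ is orthogonal to every periodic gap variation of mean zero. The first row of $S_i$ is therefore independent of $i$. The mean of $T_i^TS_i$ is $G$ by definition. Since $T_i-I$ has mean zero and vanishing second row, the mean of $S_i$ is also $G$. At good sites, (14) now gives

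$$(KX_j)(i,t)=S_iH(i-j,t)+O(r^{-2}).\tag{15}$$

Good sites with $t=0$ lie outside the cone, where both sides vanish.

*Part a).* By (13)–(15), $\langle X_j,KX_j\rangle$ equals the sum of $H^TT_i^TS_iH$ over good sites, up to $O(\lambda_j)$. Average over periods and compare the sum with an integral, using that the derivatives of $H$ are $O(r^{-2})$. Up to $O(\lambda_j)$, the result is

$$\int_{\Omega\cap\{1\le R\le M_j\}}g(H)\,dn\,dt=\kappa\int_0^\alpha\!\!\int_1^{M_j}\frac{R\,dR\,d\phi}{\alpha^2R^2}=\frac\kappa\alpha\log M_j.$$

This proves a), since $\log M_j=\log M+O(\lambda_j)$.

*Part b).* Let $D=|j-l|\ge1$. Sites with $r\le4D$ contribute $O(\log(2+D))$. Elsewhere both fields are $O(1/r)$. Sites with $t>M$ contribute $O(1)$. So do the sites with $r>4D$ that have $i=1$ or lie within $C_0+D$ of the boundary of the cone of $j$, since $\sum_{r>4D}Dr^{-2}=O(1)$. At all remaining sites, (14) gives $X_j-X_l=O(Dr^{-2})$, and these also contribute $O(1)$.

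*Part c).* Let $\psi^0=(\kappa/\alpha)\log(M_j/R)$. The Cauchy–Riemann equations for $\log R$ and $\phi$, together with (4), give

$$GH=(-\partial_t\psi^0,\,-\partial_n\psi^0)^T$$

inside $\Omega$. Use this identity to extend $H$ from the interior of $\Omega$ to a smooth function $\tilde H$ on the punctured plane. Choose periodic row vectors $\chi_i'$ with $\chi_i'-\chi_{i+1}'=(0,1)(S_i-G)$, and set

$$\psi_i(t)=h(8r/M_j)\,[\psi^0+\chi_i'\tilde H](i-j,\,t+1).$$

This function has finite support and vanishes for $i\le1$ and for $i\ge M$. Define the field

$$P_j(i,t)=\big(\psi_i(t)-\psi_i(t+1),\ \ \psi_i(t+1)-\psi_{i+1}(t+1)\big)$$

for $t\ge\rho(i-j)$, and let $P_j=0$ otherwise.

Since $\psi^0$ is bounded where the cutoff varies, $P_j=O(1/r)$ everywhere. At good sites, Taylor's formula gives $P_j=S_iH+O(r^{-2})$. By (13) and (15),

$$\|KX_j-P_j\|^2\le C\lambda_j.$$

The field $\Delta=(d,v)$ vanishes outside the cone, so the restriction in the definition of $P_j$ does not affect $\langle P_j,\Delta\rangle$. Summation by parts in $i$ and (1) give

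$$\langle P_j,\Delta\rangle=\sum_{i,t}\big[\psi_i(t)d_i(t)-\psi_i(t+1)d_i(t+1)\big]=\sum_i\psi_i(0)d_i(0)=0.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### D. Proof of Lemma 3

It suffices to treat finitely supported $z$. For an integer $N\ge1$, let

$$\Pi_N(n,t)=N^{-2}\max(1-|n|/N,0)\max(1-|t|/N,0),\qquad F=\sum_pz(p)\,\Pi_N(\cdot-p).$$

The Fourier transform of the kernel is $\hat\Pi_N=D_N\hat\Pi_1$, where the factor

$$D_N(\theta,\omega)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\cdot\frac{\sin(N\omega/2)}{N\sin(\omega/2)}\Big)^2$$

is $2\pi$-periodic in each variable. Put $\tilde g(\theta,\omega)=g(-\theta,\omega)$. Parseval's identity gives

$$\int g(-\partial_nF,\partial_tF)\,dn\,dt=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}D_N^2\,\Sigma\,|\hat z|^2\,d\mathbf k,$$

where

$$\Sigma(\mathbf k)=\sum_{e\in\mathbb Z^2}(\tilde g\,\hat\Pi_1^2)(\mathbf k+2\pi e)=\tilde g(\mathbf k)+O(|\mathbf k|^4).$$

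The last equality holds because a term with $e\ne0$ is at most $C|\mathbf k|^4|e|^2(1+|e_1|)^{-4}(1+|e_2|)^{-4}$.

By (10), the ratio $\Sigma/\hat\mu$ is bounded and tends to one at the origin. Also $D_N\le1$, and $D_N\to0$ uniformly away from the origin. Given $\varepsilon>0$, we can therefore fix $N$ such that $D_N^2\Sigma\le(1+\varepsilon)\hat\mu$.

For $L>2N$, the support of $F$ lies inside $\Omega-(0,L)$. Apply Proposition 1b on each circular arc of this sector. By (5),

$$(1+\varepsilon)\,\mathcal E(z,z)\ge am^2\nu^2\int F^2/R_L^2\,dn\,dt.$$

The integer translates of $\Pi_N$ sum to one. On the unit square at $p$, the difference $F-z(p)$ is thus bounded by a constant times the sum of $|\nabla z|$ over a fixed neighborhood of $p$. For $p\in\Lambda$, we have $R_L\ge cL$ on this square, and $R_L$ varies there by a factor $1+O(1/L)$. Hence

$$\Big(\sum z^2/R_L^2\Big)^{1/2}\le\Big(1+\frac CL\Big)\Big(\int F^2/R_L^2\,dn\,dt\Big)^{1/2}+\frac{C_N}L\|\nabla z\|.$$

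Since $\|\nabla z\|^2\le C\,\mathcal E(z,z)$, the lemma follows by choosing first $\varepsilon$ small and then $L$ large. ∎
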